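# On a Short Convergence Proof for Variable Sample Average Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Royset's theorem that a warm-started algorithm based on variable sample average approximations almost surely reaches, and then stays among, the near-optimal solutions of a stochastic program. The setting is a compact feasible set, a uniformly linearly convergent solver, a Lipschitz modulus with an exponential moment, and independent samples whose sizes obey a summability condition. We give a short, self-contained proof that uses no uniform law of large numbers. It writes the solver's guarantee as the sign of a single sum and applies Markov's inequality. Two hypotheses of the original statement are never used. We also replace the computer-assisted part of the same paper, which concerns local convergence of a rate estimator on exactly linearly convergent data, by two elementary inequalities. This extends that result from rates in $(0,0.99]$ to all rates in $(0,1)$.

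## 1 Introduction

An expectation that cannot be computed is often minimized through a sequence of sample averages. In the variable sample average approximations (VSAA) approach, each stage draws a fresh sample and applies a few iterations of a solver, starting from the output of the previous stage. Theorem 1 of Royset [7] shows that the objective values converge almost surely to the optimal value, even when the sample sizes are adaptive and grow very slowly. This is the convergence guarantee for both algorithms of [7], and we regard it as that paper's main theorem.

The arguments we know for results of this type first show that the sample averages are close to the objective function. Homem-de-Mello [3] treats pointwise convergence under variable sample sizes. The proof in [7] combines the reasoning of [3] with a uniform exponential bound, Theorem 7.65 of [8]. It obtains a uniform law of large numbers along finitely many deterministic schedules, and then transfers the solver's progress to the true objective. Pasupathy and Song [6] also proceed through uniform convergence in their study of two-stage linear programs. Their derivation of it is brief, but it assumes a mean-square bound on the uniform error and sample sizes with $\sum_k N_k^{-1/2}<\infty$, so it does not cover the theorem in [7]. See [5] for related work on choosing sample sizes.

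In this paper, we do not estimate the error of the sample average function. Linear convergence of the solver says that one sum over the current sample is nonpositive. If a stage fails to contract the true optimality gap, up to a tolerance, then that sum dominates one of finitely many random walks with positive drift. This can happen only finitely often.

The ingredients are classical. Covering a set of undesirable points by finitely many neighborhoods, each with its own bounding random variable, is the device in Wald's consistency proof [9]. The exponential form of Markov's inequality is Chernoff's bound [1]. Kleywegt, Shapiro, and Homem-de-Mello [4] apply one-sided exponential bounds to differences of objective values on finite sets. Tracking pairs of consecutive iterates is familiar from Zangwill's convergence theory [10]. The summability condition and the concluding contraction step are as in [3, 7]. Our contribution is to apply Wald's device to the solver's inequality itself.

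The longest proof in [7] is that of its Theorem 6, on a rate estimator of He and Polak [2]. It includes a numerical verification for each of some 1400 iteration counts and leaves rates in $(0.99,1)$ open. We give a short analytic proof for all rates in $(0,1)$.

Section 2 states the problem and proves the main theorem. Section 3 treats the rate estimator, with the proof in the appendix. No proof below relies on a result of the cited works.

## 2 Problem Statement and Convergence

### 2.1 Stochastic Program and Algorithm

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, let $X\subset\mathbb R^d$ be nonempty and compact, and let $F:X\times\Omega\to\mathbb R$ be such that $F(x,\cdot)$ is integrable for each $x\in X$. The problem is

$$\mathbf P:\quad \min_{x\in X} f(x),\qquad f(x):=\mathbb E[F(x,\omega)]. \tag{1}$$

We write $f^*$ for its optimal value, $e(x):=f(x)-f^*$ for the *optimality gap*, and $X_\epsilon^*:=\{x\in X \mid e(x)\le\epsilon\}$. An independent sample $\omega_1,\dots,\omega_N$ from $\mathbb P$ defines

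$$f_N(x):=\frac1N\sum_{j=1}^N F(x,\omega_j),\qquad f_N^*:=\inf_{x\in X}f_N(x). \tag{2}$$

One iteration of the solver is an *algorithm map* $A_N:X\to X$, which depends on the sample.

**Assumption 1** *For some $\theta\in(0,1)$, almost surely,*

$$f_N(A_N(x))-f_N^*\le\theta\,(f_N(x)-f_N^*)\quad\text{for all } x\in X,\ N\in\mathbb N. \tag{3}$$

The exceptional null set does not depend on $x$. This is also how the assumption is used in [7], where it is applied at iterates that depend on the sample.

**Assumption 2** *There is a measurable $\kappa:\Omega\to[0,\infty)$, with $\mathbb E[\exp(t\kappa)]<\infty$ for some $t>0$, such that*

$$|F(x,\omega)-F(x',\omega)|\le\kappa(\omega)\|x-x'\|\quad\text{for all }x,x'\in X,\ \omega\in\Omega. \tag{4}$$

Under Assumption 2, $f$ is Lipschitz continuous. It is therefore bounded on $X$ and attains its minimum.

**Algorithm 1 (Basic VSAA Algorithm of [7])**

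**Data.** A point $x^0\in X$ and deterministic lower bounds $N_k^{\min}\in\mathbb N$, $k\in\mathbb N$.

**Step 0.** Set $k=1$.

**Step 1.** Choose integers $N_k\ge N_k^{\min}$ and $n_k\ge1$ as measurable functions of the samples of earlier stages. Independently of those samples, draw an independent sample $\omega_1^k,\dots,\omega_{N_k}^k$ from $\mathbb P$.

**Step 2.** Starting from $x^{k-1}$, apply $A_{N_k}$ with this sample $n_k$ times, and call the result $x^k$.

**Step 3.** Increase $k$ by one and return to Step 1.

The point $x^k$ is denoted $x_{n_k}^k$ in [7]. As there, the sample of stage $k$ is the initial segment of an infinite sequence $\omega^k=(\omega^k_1,\omega^k_2,\dots)$, and $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to the product law of all these sequences. In particular, $N_k$ is independent of $\omega^k$.

### 2.2 Main Theorem

**Theorem 1** *Let Assumptions 1 and 2 hold, let $\{x^k\}$ be generated by Algorithm 1, and let*

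$$\sum_{k=1}^\infty\alpha^{N_k^{\min}}<\infty\quad\text{for every }\alpha\in(0,1). \tag{5}$$

*Then $f(x^k)\to f^*$ almost surely. That is, almost surely, for each $\epsilon>0$ there is a $k_\epsilon^*$ such that $x^k\in X_\epsilon^*$ for all $k\ge k_\epsilon^*$.*

**Proof:** Fix a minimizer $x^*$ of $f$. For a pair $u=(x,y)\in X\times X$, with the norm $\|u\|:=\|x\|+\|y\|$, define

$$Z(u,\omega):=F(y,\omega)-\theta F(x,\omega)-(1-\theta)F(x^*,\omega). \tag{6}$$

Its mean is $e(y)-\theta e(x)$. As a function of $u$, it is $\kappa(\omega)$-Lipschitz and vanishes at $(x^*,x^*)$. Let $u_k:=(x^{k-1},x^k)$. Assumption 1 and $n_k\ge1$ give $f_{N_k}(x^k)\le\theta f_{N_k}(x^{k-1})+(1-\theta)f_{N_k}^*$. Since $f_{N_k}^*\le f_{N_k}(x^*)$, almost surely

$$\sum_{j=1}^{N_k}Z(u_k,\omega_j^k)\le0\quad\text{for all }k. \tag{7}$$

Fix $\delta>0$ and choose $r>0$ with $r\,\mathbb E[\kappa]<\delta$. Cover the compact set

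$$K:=\{(x,y)\in X\times X\mid e(y)-\theta e(x)\ge\delta\}$$

by finitely many balls of radius $r$ with centers in $K$. We claim that, almost surely, $\{u_k\}$ visits each ball only finitely often.

Let $u$ be one of the centers and set $W(\omega):=Z(u,\omega)-r\kappa(\omega)$. Then $\mathbb E[W]>0$, and $|W|$ is at most a constant times $\kappa$. Hence $t\mapsto\mathbb E[\exp(-tW)]$ is finite near zero, and at zero it has value $1$ and derivative $-\mathbb E[W]<0$. Choose $t>0$ with $\alpha:=\mathbb E[\exp(-tW)]<1$. By Markov's inequality and the independence of $N_k$ and $\omega^k$,

$$\bar{\mathbb P}\Big(\sum_{j=1}^{N_k}W(\omega_j^k)\le0\Big)\le\bar{\mathbb E}\Big[\prod_{j=1}^{N_k}\exp(-tW(\omega_j^k))\Big]=\bar{\mathbb E}\big[\alpha^{N_k}\big]\le\alpha^{N_k^{\min}}. \tag{8}$$

By (5) and the first Borel–Cantelli lemma, the event in (8) almost surely occurs for only finitely many $k$. But if $\|u_k-u\|\le r$, then $W\le Z(u_k,\cdot)$, and (7) forces that event. This proves the claim.

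Thus, almost surely, $e(x^k)<\theta e(x^{k-1})+\delta$ for all large $k$. The finite, nonnegative number $L:=\limsup_k e(x^k)$ therefore satisfies $L\le\theta L+\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ gives $L=0$ almost surely. □

Theorem 1 contains Theorem 1 of [7]. That result has two further hypotheses: an exponential moment for each $F(x,\cdot)$, and a bound $N_k\le N_k^{\min}+M$ with $M$ constant. It is also set in a convex $X$. The earlier argument could be adapted to drop these conditions, by recentering $F$ and conditioning on $N_k$. Here they never arise.

Compared with the proof in [7], including the uniform bound that it cites, the following steps disappear:

- the two-sided deviation bounds for function values;
- the separate deviation bound for the sample mean of $\kappa$;
- their assembly into a uniform exponential bound and a uniform law of large numbers;
- the $M+1$ auxiliary sample-size schedules;
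- the conversions between sampled and true objective values and optimal values.

What remains is one finite cover, the one-sided estimate (8) with Borel–Cantelli, and a limit superior.

We observe that (5) cannot be weakened. Given $\alpha\in(0,1)$, take $X=[0,1]$, $\Omega=\{0,1\}$, $\mathbb P(\omega=0)=\alpha$, and $F(x,\omega)=(x-\omega)^2$. Let $A_N$ return the sample mean and let $N_k=N_k^{\min}$. Both assumptions hold. The events $\{x^k=0\}$ are independent with probabilities $\alpha^{N_k^{\min}}$, and $e(0)=(1-\alpha)^2>0$. If the series in (5) diverges for this $\alpha$, the second Borel–Cantelli lemma shows that convergence fails almost surely. The example also shows that $k_\epsilon^*$ must be allowed to depend on the samples, as it does in [7].

## 3 Estimation of the Rate of Convergence

The adaptive algorithm of [7] estimates $\theta$ from the sample average values $v_0>v_1>\dots>v_n$, $n\ge2$, observed during a stage. The procedure is due to [2] and is called Subroutine B in [7]. From a trial rate $a\in(0,1)$, it first estimates the limit of the values by

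$$\phi(a):=\frac1n\sum_{i=0}^{n-1}\frac{v_n-a^{n-i}v_i}{1-a^{n-i}}=v_n-\frac1n\sum_{j=1}^n(v_{n-j}-v_n)\frac{a^j}{1-a^j}<v_n. \tag{9}$$

It then fits a least-squares line to the points $(i,\log(v_i-\phi(a)))$, $i=0,\dots,n$. The next trial rate is the exponential of the slope:

$$g(a):=\exp\Big(\sum_{i=0}^n w_i\log(v_i-\phi(a))\Big),\qquad w_i:=\frac{i-n/2}{\sum_{l=0}^n(l-n/2)^2}. \tag{10}$$

The next theorem shows that, for exactly linearly convergent data, the true rate is an attracting fixed point of $g$.

**Theorem 2** *Let $n\ge2$ and $v_i=m+b\rho^i$ for $i=0,\dots,n$, where $m\in\mathbb R$, $b>0$, and $\rho\in(0,1)$. Then $g(\rho)=\rho$ and $0<g'(\rho)<1$. Consequently, the iteration $a_{j+1}=g(a_j)$ converges to $\rho$ from every $a_0$ sufficiently close to $\rho$.*

**Proof:** See Appendix. □

With $m=f_{N_k}^*$, this contains Theorems 5 and 6 of [7], the second of which requires $\rho\le0.99$. The condition $b>0$ is implicit there, since the logarithms in (10) are undefined when $b=0$.

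## 4 Conclusions

Under Assumptions 1 and 2 and the summability condition (5), almost sure convergence of the VSAA algorithm follows from the sign of a single sum, without showing that the sample average functions converge. For exactly linearly convergent data, local convergence of the accompanying rate estimator holds for every rate in $(0,1)$ and needs no computation.

## Appendix

**Proof of Theorem 2.** The weights in (10) are positive for $i>n/2$ and satisfy

$$w_{n-i}=-w_i,\qquad\sum_{i=0}^n w_i=0,\qquad\sum_{i>n/2}(2i-n)w_i=\sum_{i=0}^n i\,w_i=1. \tag{11}$$

Substituting $v_{n-j}-v_n=b\rho^{n-j}(1-\rho^j)$ into (9) and into its derivative gives

$$\phi(\rho)=m,\qquad\phi'(\rho)=-b\rho^{n-1}S,\qquad\text{where } S:=\frac1n\sum_{j=1}^n\frac{j}{1-\rho^j}.$$

Hence $\log g(\rho)=\sum_i w_i(\log b+i\log\rho)=\log\rho$, and

$$g'(\rho)=\rho\sum_{i=0}^n w_i\,\frac{-\phi'(\rho)}{b\rho^i}=ST,\qquad\text{where } T:=\sum_{i>n/2}w_i(\rho^{n-i}-\rho^i). \tag{12}$$

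This formula also appears as (69) in [7]. Both factors are positive, and we bound them by reciprocal quantities.

First, $(1-\rho^j)/j$ is $1-\rho$ times the average of $1,\rho,\dots,\rho^{j-1}$, so it strictly decreases in $j$. Since $n\ge2$,

$$S<\frac{n}{1-\rho^n}. \tag{13}$$

Second, write $\rho=\exp(-2s)$ with $s>0$. The function $\sinh$ is convex on $[0,\infty)$ and vanishes at zero. Thus, for $n/2<i\le n$,

$$\rho^{n-i}-\rho^i=2\rho^{n/2}\sinh((2i-n)s)\le\frac{2i-n}{n}\,2\rho^{n/2}\sinh(ns)=(2i-n)\,\frac{1-\rho^n}{n}.$$

Multiplying by $w_i$, summing, and using (11) gives

$$T\le\frac{1-\rho^n}{n}. \tag{14}$$

By (12)–(14), $0<g'(\rho)<1$. Fix $q\in(g'(\rho),1)$. Then $|g(a)-\rho|\le q|a-\rho|$ on some interval centered at $\rho$. An iteration started in that interval stays in it and converges to $\rho$. □
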